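\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp complexity threshold for robust control problems\\ with open-loop controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sup--inf value of a robust control problem in which the control and the ambiguity parameter are both processes adapted to the Brownian motion. The state is scalar, $dX=(u+v)\,dt+dB$ on $[0,1]$, and the running payoff is $f(t,X)-cu^2/2+v^2/(2\theta)$ with $|f_{xx}|\le1$. For $\theta\le\pi^2/4$ the value solves the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation. Now fix a rational $\theta$, and take $c$ and a spline $f$ as input. For $\theta\le\pi^2/4$ the value can be approximated in polynomial time. For every $\theta>\pi^2/4$ we prove that it is PSPACE-complete to decide whether the value is at least $1$ or at most $-1$, although the HJBI equation still has an explicit classical solution. At the same threshold, with no complexity assumption, the worst-case memory of nearly optimal controls jumps from logarithmic to at least a power of the input size. The polynomial-space upper bound holds in any dimension and for expected payoffs coupled with the value function, when the diffusion is uncontrolled and the coefficients are bounded, Lipschitz and separated in the two controls. As applications, we show that a smooth saddle point of the HJBI equation need not verify the open-loop value, and that hardness persists when the penalty is scaled by the value function.
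\end{abstract}

\noindent\textbf{Keywords and phrases:} Robust control; Open-loop controls; HJBI equations; Verification theorem; Computational complexity.

\section{Introduction}

A decision maker who distrusts her model is often described by a zero-sum game, in which she selects a control and an adversary distorts the drift at a quadratic cost. Anderson et al.\ \cite{AHS} developed this approach for Markov models. Maenhout \cite{Maenhout} multiplied the cost by the value function and obtained portfolio rules in closed form. Yang et al.\ \cite{YZZ} gave such problems a precise formulation. They let both players choose processes adapted to the Brownian motion, which are called open-loop controls, and defined the value as the resulting sup--inf. They constructed it as a fixed point and stated a verification theorem that identifies it with a classical solution of the HJBI equation. The purpose of such a theorem is to replace an optimization over processes by an equation in a few variables. We ask when a reduction of this kind can exist at all.

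The theory of differential games shows that the information structure matters. Fleming and Souganidis \cite{FS} proved that HJBI equations describe games played with a strategy against a control. With a control against a control, the upper and lower values may differ, as an example of Buckdahn shows (see \cite{PZ,PTZ}). Li et al.\ \cite{LZZ} met the same gap in Stackelberg games. In linear-quadratic games the open-loop lower value is finite only if the minimizer's problem is convex, which is more than the feedback game requires (see \cite{BB,SY,Sun}). Cardaliaguet and Souqui\`ere \cite{CS} considered deterministic games in which one player observes nothing, and characterized the value in random strategies by an equation on the space of probability measures. These works show that the usual HJBI equation can give the wrong answer. They do not exclude that another finite-dimensional equation gives the right one.

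Computational complexity offers a way to exclude it. Papadimitriou and Tsitsiklis used NP-hardness to explain the lack of effective methods in decentralized control \cite{PT86}, and proved that finite-horizon partially observed Markov decision problems are PSPACE-complete \cite{PT87}. Condon et al.\ \cite{CFLS} used interactive proofs to show that stochastic optimization problems are hard to approximate. Wiesemann et al.\ \cite{WKR} proved NP-hardness for robust Markov decision processes with non-rectangular ambiguity; see \cite{SP} for recent work on rectangular ambiguity. The reductions for Markov decision problems are free to design the transition kernel. Here the dynamics are fixed, linear and one-dimensional.

In this paper we consider the problem
\[
 W(0,0)=\sup_{\bu}\inf_{\bv}\,\E\int_0^1\Big[f(t,X_t)-\frac c2\bu_t^2+\frac{\bv_t^2}{2\theta}\Big]dt,
 \qquad X_t=\int_0^t(\bu_s+\bv_s)\,ds+B_t,
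\]
where $|f_{xx}|\le1$ and $\theta$ measures the preference for robustness. For all $c$ and $\theta$, the Cole--Hopf transformation makes its HJBI equation linear. The problem itself changes at $\theta=\pi^2/4$. For a fixed rational $\theta$ and inputs $(c,f)$ of size $K$, as defined in Section 2.4, we prove the following.
\begin{center}
\begin{tabular}{l|l|l}
 & $\theta\le\pi^2/4$ & $\theta>\pi^2/4$\\ \hline
approximating the value & polynomial time & PSPACE-complete\\
worst-case memory of a $1$-optimal control & $O(\log K)$ bits & at least $K^{1/C}$ bits
\end{tabular}
\end{center}
Thus, unless $\mathrm P=\mathrm{PSPACE}$, the value above the threshold is not given by any equation that can be set up and solved numerically in polynomial time, whatever auxiliary variables it uses. The second row is unconditional. The number $\pi^2/4$ is the conjugate point familiar from the linear-quadratic theory, and the left column rests on a classical convexity argument. Our main result is the right column, which we have not found in the literature.

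The lower bound faces three difficulties. First, the state is a single real number, while a hard computation needs many bits. Second, just above the threshold the adversary's problem is convex after a short initial period, so he cannot make a long sequence of discrete choices. Third, an interactive proof needs fair coins, and the maximizer can steer the state and thus bias any coin read from it.

The key point is to let the adversary act as an auditor. The loss of convexity gives him one free choice among many equally good trajectories, which we call lanes. The maximizer does not see this choice. Within a lane his profit is an explicit quadratic functional of the predictable part of her future behavior. In some lanes this functional detects the violation of a linear equation, and in the others it detects a biased coin. She must pass all the audits at once, which forces her to run an interactive proof honestly.

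Our hard inputs have a control cost $c$ that is polynomially small and a function $f$ that is polynomially large. We do not determine the complexity when $c$ is fixed. The results concern open-loop controls and do not affect the feedback formulation.

Section 2 sets up the problem. Section 3 treats the two sides of the threshold and states a general upper bound. Section 4 gives two applications to the framework of \cite{YZZ}. The estimates for the audits are proved in Appendix A, and the upper bound in Appendix B.

\section{Preliminaries}

\subsection{The state equation and the payoff function}

Let $B$ be a scalar Brownian motion. Let $\F^t_s$ be the completed $\sigma$-field generated by its increments on $[t,s]$, and put $\F_s=\F^0_s$. Denote by $\mathcal A(t)$ the set of real, square-integrable, $\{\F^t_s\}$-progressively measurable processes on $[t,1]$. For $c,\theta>0$ and $\bu,\bv\in\mathcal A(t)$, let
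\begin{align}
 X_s&=x+\int_t^s(\bu_r+\bv_r)\,dr+B_s-B_t,\label{state}\\
 J(t,x;\bu,\bv)&=\E\int_t^1\Big[f(s,X_s)-\frac c2\bu_s^2+\frac{\bv_s^2}{2\theta}\Big]ds,\label{payoff}\\
 W(t,x)&=\sup_{\bu\in\mathcal A(t)}\inf_{\bv\in\mathcal A(t)}J(t,x;\bu,\bv).\label{value}
\end{align}
We write $J(\bu,\bv)=J(0,0;\bu,\bv)$ and $\underline J(\bu)=\inf_\bv J(\bu,\bv)$.

\medskip\noindent\textbf{Assumption A.} The functions $f$ and $f_x$ are bounded and Lipschitz on $[0,1]\times\R$, and $|f_{xx}|\le1$.

\begin{remark}
A problem with horizon $T$ and $|f_{xx}|\le a$ reduces by scaling to this one, with $\theta aT^2$ in place of $\theta$.
\end{remark}

\subsection{The admissible sets}

The controls can always be restricted to compact intervals.

\begin{lemma}\label{trunc}
Let $f$ be Borel and $L$-Lipschitz in $x$, with $f(\cdot,0)$ bounded. Let $\bar\bu$ and $\bar\bv$ be the projections of $\bu$ onto $[-L/c,L/c]$ and of $\bv$ onto $[-\theta L,\theta L]$. Then
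\[
 J(t,x;\bu,\bar\bv)\le J(t,x;\bu,\bv)\le J(t,x;\bar\bu,\bv).
\]
The same holds if the noise is removed from \eqref{state}.
\end{lemma}

\begin{proof}
Replacing $\bu$ by $\bar\bu$ moves the state by at most $\int|\bu-\bar\bu|\,ds$, while $\frac c2(\bu^2-\bar\bu^2)\ge L|\bu-\bar\bu|$. The argument for $\bv$ is the same.
\end{proof}

We say that $\bu\in\mathcal A(0)$ \emph{uses at most $\ell$ bits at time $t$} if there are controls $\bu^1,\dots,\bu^{2^\ell}\in\mathcal A(t)$ and an $\F_t$-measurable index $\iota$ such that $\bu=\bu^\iota$ on $(t,1]$.

\subsection{The HJBI equation}

Put $\lambda=1/c-\theta$. The HJBI equation associated with \eqref{state} and \eqref{payoff} is
\begin{equation}\label{hjbi}
 w_t+\tfrac12w_{xx}+\tfrac\lambda2w_x^2+f=0,\qquad w(1,\cdot)=0,
\end{equation}
and its Hamiltonian has the saddle point $(w_x/c,-\theta w_x)$. Under Assumption A it has the solution
\[
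 w(t,x)=\frac1\lambda\log\E\exp\Big(\lambda\int_t^1f(s,x+B_s-B_t)\,ds\Big),
\]
read as $\E\int_t^1f\,ds$ when $\lambda=0$. This formula gives $|w_x|\le\sup|f_x|$. By Schauder theory for the linear equation, $w$ and $w_x$ are of class $C^{1,2}$ with bounded derivatives. It\^o's formula yields
\begin{equation}\label{ito}
 J(t,x;\bu,\bv)=w(t,x)+\E\int_t^1\Big[\frac{(\bv_s+\theta w_x(s,X_s))^2}{2\theta}-\frac c2\Big(\bu_s-\frac{w_x(s,X_s)}c\Big)^2\Big]ds.
\end{equation}
Against any $\bu$ the adversary can use the process generated by the feedback $-\theta w_x$. Hence $W\le w$ for all $\theta$.

\subsection{Instances and notations}

Let $\mathsf B$ be the centered cubic B-spline. It is nonnegative, of class $C^2$ and supported in $[-2,2]$, and its integer translates sum to one. The first and second derivatives of $\sum_ja_j\mathsf B(\cdot-j)$ are convex combinations of the first and second differences of $(a_j)$, respectively.

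An \emph{instance of size $K\ge2$} consists of a number $c\in\{1/K,2/K,\dots,K\}$ and a table of numbers $f_{ij}\in K^{-3}\mathbb Z$, for $-1\le i\le K+1$ and $|j|\le K^2$. With $f_{ij}=0$ for $|j|>K^2$, we require
\[
 |f_{i,j+1}-2f_{ij}+f_{i,j-1}|\le K^{-2}\qquad\text{for all }i,j.
\]
The instance represents problem \eqref{value} with
\[
 f(t,x)=\sum_{i,j}f_{ij}\,\mathsf B(Kt-i)\,\mathsf B(Kx-j).
\]
This function satisfies Assumption A and $|f_x|\le K+1$. The length of the input is polynomially related to $K$.

The letter $C$ denotes positive constants that depend at most on $\theta$. A dot denotes a time derivative, and $\sgn0=1$.

\section{The main results}

\subsection{Below the threshold}

\begin{theorem}\label{below}
Let $\theta\le\pi^2/4$.
\begin{enumerate}
\item Under Assumption A, $W=w$ for every $c>0$. The control $\bu^*=w_x(\cdot,X^*)/c$ is optimal, where $dX^*=\lambda w_x(\cdot,X^*)\,ds+dB$.
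\item If $\theta$ is rational, the value $W(0,0)$ of an instance of size $K$ can be computed within $\delta\in(0,1]$ in time $(K/\delta)^C$.
\item For each instance of size $K$ and each $t$, some control with $\underline J(\bu)\ge W(0,0)-1$ uses at most $C\log K$ bits at time $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Start $X^*$ from $(t,x)$, and put $P=w_x(\cdot,X^*)$ and $\bv^*=-\theta P$. By \eqref{ito}, $J(t,x;\bu^*,\bv^*)=w(t,x)$. Differentiating \eqref{hjbi} gives $dP=-f_x(s,X^*_s)\,ds+w_{xx}\,dB$ and $P_1=0$. Write any $\bv$ as $\bv^*+\dot z$ with $z_t=0$. Integration by parts gives $\E\int P\dot z\,ds=\E\int f_x(s,X^*_s)z_s\,ds$. Therefore
\begin{align*}
 J(t,x;\bu^*,\bv)-w(t,x)&=\E\int_t^1\Big[f(s,X^*_s+z_s)-f(s,X^*_s)-f_x(s,X^*_s)z_s+\frac{\dot z_s^2}{2\theta}\Big]ds\\
 &\ge\E\int_t^1\Big[\frac{\dot z_s^2}{2\theta}-\frac{z_s^2}2\Big]ds\ge0,
\end{align*}
by Wirtinger's inequality $\int z^2\le\frac4{\pi^2}\int\dot z^2$.

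(2) Let $L=K+1$. By \eqref{hjbi}, $w$ is the value of a one-player problem with control $p\in[-L,L]$, drift $\lambda p$ and running payoff $f-\lambda p^2/2$. The payoff is maximized if $\lambda\ge0$ and minimized otherwise. By estimate \eqref{disc} in Appendix B, with one player absent, $w(0,0)$ is within $K^C\sqrt h$ of the value of a Markov decision problem with $1/h$ steps and $(K/h)^C$ actions and noise values. Rounding the state to $h^2\mathbb Z$ after each step moves each trajectory by at most $h$ and leaves $(K/h)^C$ reachable states. Backward induction gives the claim.

(3) The function $w_x$ solves a heat equation with source $\lambda w_xw_{xx}+f_x$. Duhamel's formula over a time $h$ gives
\[
 \|w_{xx}\|_\infty\le Lh^{-1/2}+2h^{1/2}L\big(|\lambda|\,\|w_{xx}\|_\infty+1\big).
\]
The choice $h^{-1/2}=4(1+|\lambda|L)$ shows that $\|w_{xx}\|_\infty\le K^C$. Now restart $X^*$ at time $t$ from the nearest point of a finite grid, and define $\bu^*$ and $\bv^*$ from the modified process. Call the jump $e$. For $|\bv|\le\theta L$, the computation in (1) acquires three errors. They come from the shift of the true state, the jump of $w(\cdot,X^*)$ and the jump of $Pz$, and total at most $(2L+2\theta L\|w_{xx}\|_\infty)\E|e|$. Since $\E|X^*_t|^2\le K^C$, a grid with $K^C$ points makes this at most $1$. Lemma \ref{trunc} completes the proof.
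\end{proof}

\subsection{Above the threshold}

\begin{theorem}\label{above}
Let $\theta>\pi^2/4$ be rational.
\begin{enumerate}
\item The problem of distinguishing instances with $W(0,0)\ge1$ from instances with $W(0,0)\le-1$ is PSPACE-complete under polynomial-time many-one reductions.
\item For every integer $\ell\ge5$ there are an instance of size at most $\ell^C$ and a time $t$ such that $W(0,0)\ge1$, while $\underline J(\bu)\le-1$ for every control that uses at most $\ell$ bits at time $t$.
\end{enumerate}
\end{theorem}

Both parts follow from one embedding result. Since $\theta>\pi^2/4$, we can fix a rational $t_0\in(0,1)$ with
\begin{equation}\label{t0}
 \frac{\pi}{2(1-t_0)}<\sqrt\theta.
\end{equation}

A \emph{protocol} of length $N\ge2$ consists of a set $\mathcal C\subset\{1,\dots,N\}$ of \emph{coins} and a list of between $1$ and $N$ equations $a\cdot s=0$ in the unknown $s\in\{-1,1\}^N$. Each vector $a$ lies in $\mathbb Z^N$ and has $\sum_k|a_k|\le6$. The protocol is \emph{winnable} if each $s_k$ with $k\notin\mathcal C$ can be chosen as a function of $s_1,\dots,s_{k-1}$ so that all the equations hold for all values of the coins.

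Put $\Delta=(1-t_0)/(N+1)$ and $t_k=t_0+k\Delta$. A \emph{play} is a random vector $s\in\{-1,1\}^N$ such that $s_k$ is $\F_{t_k}$-measurable. Its \emph{bias} and \emph{defect} are
\[
 \mathrm{bias}(s)=\sum_{k\in\mathcal C}\E\big|\E[s_k\mid\F_{t_{k-1}}]\big|,\qquad
 \mathrm{def}(s)=\PP(\text{some equation fails})+\mathrm{bias}(s).
\]

\begin{proposition}\label{embed}
Let $\theta>\pi^2/4$ be rational. From a protocol of length $N$ one can compute, in time $N^C$, an instance and a number $M$ with the following properties.
\begin{enumerate}
\item If the protocol is winnable, then $W(0,0)\ge1$.
\item Let $\bu\in\mathcal A(0)$, let $\bar\bu$ be its projection onto $[-M,M]$, and put $s_k=\sgn\int_0^{t_k}\bar\bu\,dt$. If $\mathrm{def}(s)\ge1/2$, then $\underline J(\bu)\le-1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{above}]
Let $\Phi_N:\{-1,1\}^N\to[0,1]$. Define $\Phi_{k-1}(s_1,\dots,s_{k-1})$ as the average of $\Phi_k$ over $s_k$ if $k\in\mathcal C$, and as the maximum otherwise. Along a play, $\Phi_k\le\Phi_{k-1}$ for $k\notin\mathcal C$, and $\E[\Phi_k\mid\F_{t_{k-1}}]\le\Phi_{k-1}+|\E[s_k\mid\F_{t_{k-1}}]|$ for $k\in\mathcal C$. Hence
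\begin{equation}\label{biased}
 \E\,\Phi_N(s)\le\Phi_0+\mathrm{bias}(s).
\end{equation}

(1) Membership in PSPACE follows from Lemma \ref{trunc} and Theorem \ref{upper} below. For hardness we use Shamir's theorem \cite{Shamir}, in the form with public coins and perfect completeness (see \cite[Chapter 8]{AB}). For each language in PSPACE, one can compute from a word, in polynomial time, a Boolean circuit whose ordered inputs are marked as fair coins or as bits of a prover. The prover chooses each bit knowing the earlier inputs. If the word is in the language, some prover makes the output $1$ surely. Otherwise every prover makes it $1$ with probability at most $1/2$.

We may assume that all gates are NAND gates. For bits $x,y,g$, we have $g=\mathrm{NAND}(x,y)$ if and only if $x+y+2g-o=2$ for some bit $o$. Append the bits $g$ and $o$ of all gates as further bits of the prover. Put an extra sign $s_1$, which is not a coin, in front, and represent each bit $x$ as $(1+s_1s_x)/2$. The gate conditions and the output condition become
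\[
 s_x+s_y+2s_g-s_o-s_1=0,\qquad s_{\mathrm{out}}-s_1=0.
\]
This is a protocol, and it is winnable if the word is in the language. Otherwise let $\Phi_N$ be the indicator that all the equations hold. Then $\Phi_0\le1/2$, so by \eqref{biased} every play has defect at least $1/2$. Proposition \ref{embed} gives the reduction.

(2) Take $N=4\ell$, $\mathcal C=\{1,\dots,2\ell\}$ and the equations $s_{2\ell+k}=s_k$ for $k\le2\ell$. This protocol is winnable. Let $\bu$ use at most $\ell$ bits at time $t=t_{2\ell}$; then so does $\bar\bu$. Fix the Brownian increments after $t$. For each value of the index $\iota$, the vector $(s_{2\ell+1},\dots,s_{4\ell})$ takes at most $2\ell+1$ values as $\int_0^t\bar\bu\,dr$ ranges over $\R$. So the equations can hold only if $(s_1,\dots,s_{2\ell})$ lies in a set of at most $(2\ell+1)2^\ell$ points, and this set is independent of $\F_t$. Applying \eqref{biased} to its indicator gives
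\[
 \mathrm{def}(s)\ge1-(2\ell+1)2^{-\ell}\ge1/2 .
\]
Proposition \ref{embed} now gives the claim.
\end{proof}

We next describe the audits. Given $\tau\le\Delta/8$, define the windows $I_k=[t_k,t_k+\tau)$ and their union $I$. For a play $s$ put $\bar s_t=\sum_ks_k\one_{I_k}(t)$. Given functions $\gamma_j$ that vanish outside $I$ and numbers $b_j$, put
\[
 Q^j_t=\int_t^1\gamma_j(r)\bar s_r\,dr,\qquad \eta^j_t=\E[Q^j_t\mid\F_t],\qquad
 \mathcal E_j(s)=\E\int_0^1(\eta^j_t)^2dt-b_j .
\]
We use the continuous version of $\eta^j$.

\begin{lemma}\label{audit}
From a protocol one can compute in time $N^C$ integers $1/\tau$ and $\Gamma$ of size at most $N^C$, an integer $m\le2N$, and pairs $(\gamma_j,b_j)$ for $1\le j\le m$. Here $\tau\le\Delta/8$, each $\gamma_j$ is constant on each half of each window, $|\gamma_j|\le\Gamma$ and $0\le b_j\le\Gamma^2$. They have the following properties.
\begin{enumerate}
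\item If $\mathrm{def}(s)\ge1/2$, then $\mathcal E_j(s)\ge10$ for some $j$.
\item If all the equations hold almost surely and $s_k=\sgn(B_{t_k-\tau}-B_{t_k-2\tau})$ for $k\in\mathcal C$, then $\mathcal E_j(s)\le1$ for all $j$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. We set $\gamma_{-j}=-\gamma_j$, $b_{-j}=b_j$, $\gamma_0=0$ and $b_0=0$.

\begin{proof}[Proof of Proposition \ref{embed}]
We divide the proof into five steps. In the first four we remove the noise from the state but keep the Brownian filtration. With $S=\int_0^\cdot\bu\,dt$ and $Z=\int_0^\cdot\bv\,dt$, we study
\[
 J_0(\bu,\bv)=\E\int_0^1\Big[F(t,S_t+Z_t)-\frac c2\bu_t^2+\frac{\bv_t^2}{2\theta}\Big]dt
\]
for a function $F$ that we now construct.

\medskip\noindent\textbf{Step 1. The lanes.}
Let $\omega$ be the unique solution in $(0,\pi/(2(1-t_0)))$ of
\[
 \omega t_0\tan(\omega(1-t_0))=1 .
\]
By \eqref{t0}, $\kappa=\omega^2/\theta<1$. Fix a rational $\rho\in(0,1/4)$ with $\kappa'=\kappa/(1-2\rho)<1$. Let $D=C_1m$, where $C_1$ is a large integer depending only on $\theta$. Define $\varphi(t)=D\cos(\omega(1-t))$ on $[t_0,1]$, and extend it linearly to $[0,t_0]$ with $\varphi(0)=0$. By the choice of $\omega$, the function $\varphi$ is increasing and $C^1$, and
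\begin{equation}\label{jacobi}
 \ddot\varphi=-\kappa\theta\varphi\,\one_{\{t>t_0\}},\qquad\dot\varphi(1)=0 .
\end{equation}
We take $C_1$ so large that $\rho\varphi(t_0)\ge2$ and $\kappa\varphi(t_0)^2\ge4$.

Let $\mathbb Z_m=\{-m,\dots,m\}$. Let $\psi$ be the even convex $C^1$ function with $\psi(a)=ja-j^2/2$ for $|a-j|\le\rho$ and $j\in\mathbb Z_m$, with $\psi''=1/(1-2\rho)$ between these intervals, and with $\psi''=0$ for $|a|\ge m$. The function $a^2/2-\psi(a)$ is concave in each gap, so
\begin{equation}\label{barrier}
 \frac{a^2}2-\psi(a)\ge\frac{d(a)^2}2,\qquad\text{where }d(a)=\min\{\rho,\operatorname{dist}(a,\mathbb Z_m)\}.
\end{equation}
For $t\ge t_0$ put
\[
 F_0(t,x)=-\kappa\varphi(t)^2\,\psi\Big(\frac x{\varphi(t)}\Big),\qquad
 \Lambda_j(t,y)=-\kappa\Big(\frac{j^2\varphi(t)^2}2+j\varphi(t)y\Big),
\]
and let both vanish for $t<t_0$. Then $-\kappa'\le\partial_{xx}F_0\le0$ and $|\partial_xF_0|\le mD$. Lane $j$ is the set of points $x=j\varphi(t)+y$ with $|y|\le\rho\varphi(t)$. In it, $F_0$ equals the affine function $\Lambda_j(t,y)$.

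Let $z\in H^1(0,1)$ with $z_0=0$. By \eqref{jacobi}, $\int_0^1\dot\varphi\dot z\,dt=\kappa\theta\int_{t_0}^1\varphi z\,dt$. Using this for $z$ and for $\varphi$ itself, we get
\begin{equation}\label{lane}
 \int_0^1\Big[\frac{(j\dot\varphi+\dot z)^2}{2\theta}+\Lambda_j(t,S+z)\Big]dt
 =\int_0^1\frac{\dot z^2}{2\theta}\,dt-\kappa j\int_{t_0}^1\varphi S\,dt .
\end{equation}
Thus every lane is free for the adversary when $S=0$.

Leaving the lanes is expensive. Write $Z=A\varphi$ on $[t_0,1]$. By the Cauchy--Schwarz inequality, $\int_0^{t_0}\dot Z^2dt\ge Z_{t_0}^2/t_0=(A^2\varphi\dot\varphi)(t_0)$. On $[t_0,1]$ we have $\dot Z^2=\varphi^2\dot A^2+\frac d{dt}(A^2\varphi\dot\varphi)+\kappa\theta Z^2$. With \eqref{barrier} and the Sobolev inequality on $[t_0,1]$, this gives
\begin{equation}\label{coercive}
 \int_0^1\Big[\frac{\dot Z^2}{2\theta}+F_0(t,Z)\Big]dt
 \ge\int_{t_0}^1\varphi^2\Big[\frac{\dot A^2}{2\theta}+\frac\kappa2d(A)^2\Big]dt
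 \ge\frac{D^2}{C}\max_{[t_0,1]}d(A)^2,
\end{equation}
where $C$ does not depend on $C_1$.

\medskip\noindent\textbf{Step 2. Placing an audit in each lane.}
Fix even, piecewise polynomial $C^2$ functions $G$ and $q$, with rational data and supported in $[-2,2]$, such that $0\le q\le1$ and
\[
 G(y)=|y|-1\ \text{ if }\big||y|-1\big|\le\tfrac12,\qquad
 q(y)=\begin{cases}1&\text{if }\big||y|-1\big|\le\frac18,\\[2pt] 0&\text{if }\big||y|-1\big|\ge\frac14.\end{cases}
\]
Choose an integer $H$ and then an integer $1/\eps$, both at most $N^C$, with
\begin{equation}\label{params}
 \sqrt{\frac{H\tau}{128N}}\ge(1+\|G'\|_\infty)\,\theta\Gamma^2,\qquad
 \eps\Big(H+\frac{\Gamma^2}\tau+\Gamma mD\Big)\le\eps_0 .
\end{equation}
Here $\eps_0$ is a small constant depending only on $\theta$. Put $c=\eps^2\tau/(4N)$ and
\begin{align*}
 g_j(t,y)&=\eps\gamma_j(t)G(y)+\eps^2\one_I(t)\Big[\frac{\theta b_j}{2N\tau}\,q(y)-H(1-q(y))\Big],\\
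 F(t,x)&=F_0(t,x)-\eps^2H\one_I(t)+\sum_{j\in\mathbb Z_m}\big[g_j(t,x-j\varphi(t))+\eps^2H\one_I(t)\big].
\end{align*}
For small $\eps_0$, each $g_j$ and its first two derivatives in $y$ are bounded by $\eps_1=\min\{\kappa,1/(256\theta)\}$. The $j$th term of the sum is supported in lane $j$. Hence
\[
 |F-F_0|\le\eps_1,\qquad|F_x|\le mD+1,\qquad|F_{xx}|\le\kappa' .
\]
Moreover, for every $j\in\mathbb Z_m$ and every $y\in\R$,
\begin{equation}\label{touch}
 F(t,j\varphi(t)+y)\le\Lambda_j(t,y)+g_j(t,y),\qquad\text{with equality in lane }j\text{ and for }t<t_0 .
\end{equation}
Outside the other lanes, this follows from the concavity of $F_0$. In a lane $i\ne j$ we have $\Lambda_j-F_0\ge\kappa\varphi^2(\frac12-\rho)\ge1$, which exceeds the $i$th term of the sum.

\medskip\noindent\textbf{Step 3. A defective play loses.}
Let $\bu\in\mathcal A(0)$ and $s_k=\sgn S_{t_k}$. We show that
\begin{equation}\label{sound}
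 \inf_\bv J_0(\bu,\bv)\le-\frac{\theta\eps^2}2\,\mathcal E_j(s),\qquad1\le j\le m .
\end{equation}
Let $\zeta_t=-\theta\eps\int_0^t\eta^j_r\,dr$, so that $|\zeta|\le\theta\eps\Gamma\le1/16$. Consider the two controls $\bv^\pm=\pm(j\dot\varphi+\dot\zeta)$. Apply \eqref{touch} and \eqref{lane} with $\pm j$ and $\pm\zeta$. The terms in $\int\varphi S\,dt$ cancel in the average, and we obtain
\[
 \frac{J_0(\bu,\bv^+)+J_0(\bu,\bv^-)}2\le\E\Big[\int_0^1\frac{\dot\zeta^2}{2\theta}\,dt+\Pi\Big],
\]
where
\[
 \Pi=\int_0^1\Big[\frac{g_j(t,S+\zeta)+g_{-j}(t,S-\zeta)}2-\frac c2\bu^2\Big]dt .
\]
We claim that on every path
\begin{equation}\label{claim1}
 \Pi\le\eps\int_0^1\gamma_j\bar s\,\zeta\,dt+\frac{\theta\eps^2}2b_j .
\end{equation}

Put $\delta_t=\big||S_t|-1\big|$. Suppose first that $\delta\le7/16$ on $I$. Then $S$ has the sign $s_k$ throughout $I_k$, and $G(S+\zeta)-G(S-\zeta)=2s_k\zeta$ there. Since $q\le1$, \eqref{claim1} follows.

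Otherwise $\delta>7/16$ somewhere in a window. Wherever $\delta\ge5/16$ we have $q(S\pm\zeta)=0$. If $\delta\ge5/16$ on the whole window, the $H$-term costs at least $\eps^2H\tau$. If not, the window contains an interval, of length $l$ say, on which $\delta\ge5/16$ and $\delta$ varies by $1/8$. There the $H$-term and the control together cost at least
\[
 \eps^2Hl+\frac c{128\,l}\ge\eps^2\sqrt{\frac{H\tau}{128N}} .
\]
In both cases, by \eqref{params}, the cost is at least $(1+\|G'\|_\infty)\theta\eps^2\Gamma^2$. The $G$-terms of $\Pi$ contribute at most $\|G'\|_\infty\theta\eps^2\Gamma^2$, and the first term on the right of \eqref{claim1} is at least $-\theta\eps^2\Gamma^2$. This proves \eqref{claim1}.

Finally, $\int\gamma_j\bar s\zeta\,dt=\int\dot\zeta Q^j\,dt$, and its expectation is $\E\int\dot\zeta\eta^j\,dt$. Substituting $\dot\zeta=-\theta\eps\eta^j$ gives \eqref{sound}. By Lemma \ref{audit},
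\begin{equation}\label{no}
 \mathrm{def}(s)\ge\tfrac12\quad\Longrightarrow\quad\inf_\bv J_0(\bu,\bv)\le-5\theta\eps^2 .
\end{equation}

\medskip\noindent\textbf{Step 4. A winning play passes every audit.}
Suppose that the protocol is winnable. Generate the coins as in Lemma \ref{audit}(2), and the other signs by a winning rule. Then $s_k$ is $\F^{t_0}_{t_k-\tau}$-measurable.

Consider the trapezoid that equals $1$ on $I_k$ and vanishes outside $[t_k-\tau,t_k+2\tau]$. Subtract a multiple of its translate by $3\tau$, so that the result $p_k$ satisfies $\int\varphi p_k\,dt=0$. The multiple lies in $(0,1]$ because $\varphi$ increases. Put $S=\sum_ks_kp_k$ and $\bu=\dot S$. This control is adapted, and on every path
\[
 |S|\le1,\qquad S=s_k\text{ on }I_k,\qquad\int_{t_0}^1\varphi S\,dt=0,\qquad
 \frac c2\int_0^1\bu^2dt\le\frac{2cN}\tau\le\frac{\theta\eps^2}2 .
\]

Let $\bv$ be arbitrary. By Lemma \ref{trunc} we may assume $|\bv|\le\theta(mD+1)$. Let $j\in\mathbb Z_m$ be nearest to $A_{t_0}$, where $A=Z/\varphi$, and put $z=Z-j\varphi$. Then $j$ is $\F_{t_0}$-measurable and $|\dot z|\le CmD$. We claim that on every path
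\begin{equation}\label{claim2}
 \Sigma:=\int_0^1\Big[\frac{\bv^2}{2\theta}+F(t,S+Z)\Big]dt
 \ge\frac{\theta\eps^2}2\Big(b_j-\int_0^1(\eta^j)^2dt\Big)+\eps\int_0^1\dot z\,(Q^j-\eta^j)\,dt .
\end{equation}
By \eqref{params}, the right side is at most $1/(256\theta)$.

If $\max d(A)\ge\rho/2$, then \eqref{coercive} gives $\Sigma\ge D^2/C-mD-1$. This is at least $1$ for large $C_1$. Otherwise $|A-j|<\rho/2$ on $[t_0,1]$ by continuity, so $S+Z$ stays in lane $j$. By \eqref{touch} and \eqref{lane},
\[
 \Sigma=\int_0^1\Big[\frac{\dot z^2}{2\theta}+g_j(t,S+z)\Big]dt .
\]
If $\max|z|>1/8$, this is at least $1/(128\theta)-\eps_1\ge1/(256\theta)$. If $\max|z|\le1/8$, then $G(S+z)=s_kz$ and $q(S+z)=1$ on $I_k$, and so
\[
 \Sigma=\int_0^1\Big[\frac{\dot z^2}{2\theta}+\eps\dot zQ^j\Big]dt+\frac{\theta\eps^2}2b_j .
\]
Now \eqref{claim2} follows from $\dot z^2/(2\theta)+\eps\dot z\eta^j\ge-\theta\eps^2(\eta^j)^2/2$.

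The play depends only on the increments of $B$ after $t_0$. For each fixed $i$, therefore, the process $\eta^i$ is independent of $\F_{t_0}$, and $\eta^i_t=\E[Q^i_t\mid\F_{t\vee t_0}]$. Since $(j,\dot z_t)$ is $\F_{t\vee t_0}$-measurable, the last term of \eqref{claim2} has mean zero. By Lemma \ref{audit}(2), the first term has mean at least $-\theta\eps^2/2$. Including the control cost, we get
\begin{equation}\label{yes}
 \inf_\bv J_0(\bu,\bv)\ge-\theta\eps^2 .
\end{equation}

\medskip\noindent\textbf{Step 5. Restoring the noise.}
Fix a piecewise polynomial $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $R\ge1$ put
\[
 F_1(t,x)=\big(F(t,x)+3\theta\eps^2\big)\chi(x/R).
\]
There is an integer $L\le CmD$, independent of $R$, with $|\partial_xF_1|\le L-1$ and $|\partial_{xx}F_1|\le\kappa'+L/R$. Choose an integer $R\le N^C$ with $R\ge L(1/c+\theta)$ and $L/R\le(1-\kappa')/2$. Put $\sigma=\eps^2/(L+1)$ and
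\[
 \tilde f(t,x)=\sigma^{-2}F_1(t,\sigma x).
\]
Then $|\tilde f_{xx}|\le(1+\kappa')/2<1$. The function $\tilde f$ is Lipschitz between at most $3N+1$ jump times. Its supremum, its Lipschitz constants and the width of its support are at most $N^C$.

Let $K\le N^C$ be a sufficiently large multiple of the integer $1/c$. Choose $f_{ij}\in K^{-3}\mathbb Z$ within $K^{-3}$ of $\tilde f(i/K,j/K)$, with the time projected onto $[0,1]$. This takes polynomial time. Rounding changes the second differences by at most $4K^{-3}$, so we obtain an instance. Its function $f$ satisfies $|f_x|\le L/\sigma$ and $\int_0^1\sup_x|f-\tilde f|\,dt\le1$.

If $|\bu|\le L/c$ and $|\bv|\le\theta L$, then $|S+Z|\le R$. For such controls,
\[
 \big|\sigma^2J(\bu/\sigma,\bv/\sigma)-J_0(\bu,\bv)-3\theta\eps^2\big|\le\sigma^2+L\sigma\le\eps^2 .
\]
By Lemma \ref{trunc}, both players may be restricted to such controls in both problems. Put $M=L/(c\sigma)$. Since $(2\theta-1)\eps^2/\sigma^2\ge1$, the two assertions follow from \eqref{yes} and \eqref{no}.
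\end{proof}

\subsection{The upper bound in any dimension}

The scalar problem is already as hard as a much larger class. Let $B$ now be $d$-dimensional, let the state lie in $\R^n$, and let the controls take values in $[-1,1]^k$. Consider
\begin{align}
 X_s&=x+\int_t^s\big[\alpha_1(r,X_r,\bu_r)+\alpha_2(r,X_r,\bv_r)\big]dr+\int_t^s\beta(r,X_r)\,dB_r,\notag\\
 W(t,x)&=\sup_\bu\inf_\bv\,\E\Big[\Psi(X_1)+\int_t^1\mathsf f\big(r,X_r,W(r,X_r),\bu_r,\bv_r\big)\,dr\Big],\label{general}
\end{align}
where $\mathsf f(r,x,w,u,v)=f_1(r,x,w,u)+f_2(r,x,w,v)$. In the language of \cite{YZZ}, the payoff is a BSDE coupled with the value function, with a generator that does not depend on $(y,z)$.

\medskip\noindent\textbf{Assumption B(K).} We have $K\ge2$ and $1\le n,d,k\le K$. All the coefficients are bounded by $K$ and $K$-Lipschitz. Moreover, $\alpha_1,\alpha_2,\beta$ are $1$-Lipschitz in $x$, and $f_1,f_2$ are $1$-Lipschitz in $w$. All norms are Euclidean.

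\begin{theorem}\label{upper}
Under Assumption B(K), problem \eqref{general} has a unique bounded continuous value function. There is a deterministic algorithm that computes $W(0,0)$ within $1/K$ using $K^C$ bits of memory, given an oracle that evaluates the coefficients at rational points to any requested accuracy. The constant $C$ is absolute.
\end{theorem}

The proof is given in Appendix B.

\section{Applications}

\subsection{Example 1}

We first show that the threshold in Theorem \ref{below}(1) is sharp even when the HJBI equation is the heat equation.

\begin{theorem}\label{cosine}
Let $\theta>\pi^2/4$, $c=1/\theta$ and $f(t,x)=R^2\cos(x/R)$. There is $\delta>0$, depending only on $\theta$, such that $w(0,0)-W(0,0)\ge\delta R^2-1/4$ for all $R>0$.
\end{theorem}

\begin{proof}
Here $\lambda=0$, so $w(0,0)=R^2\int_0^1e^{-t/(2R^2)}dt\ge R^2-1/4$. For $a\in(0,1)$, let $\bv^\pm$ be the derivative of $\pm aR\sin(\pi t/2)$. For every $\bu$, the addition formula for the cosine gives
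\begin{align*}
 \frac{J(\bu,\bv^+)+J(\bu,\bv^-)}2&\le R^2\Big[\int_0^1\cos\Big(a\sin\frac{\pi t}2\Big)dt+\frac{\pi^2a^2}{16\theta}\Big]\\
 &\le R^2\Big[1-\frac{a^2}4\Big(1-\frac{\pi^2}{4\theta}\Big)+\frac{a^4}{24}\Big].
\end{align*}
It remains to take $a$ small.
\end{proof}

\begin{remark}
By Lemma \ref{trunc}, both controls may be restricted to $[-\theta R,\theta R]$. The data are then bounded, $w$ is smooth and bounded, and the saddle feedbacks $\pm\theta w_x$ are Lipschitz. All the hypotheses of Theorem 2 in the arXiv version of \cite{YZZ} hold, but $W\ne w$ for large $R$. The step that fails is the last inequality of (10) there, in which the maximizer's control depends on $\bv$. For the open-loop value that theorem therefore needs a further hypothesis, such as the convexity used in Theorem \ref{below}. The example does not contradict the explicit investment rules of \cite{YZZ}, whose optimal proportions are deterministic.
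\end{remark}

\subsection{Example 2}

We now scale the penalty by the value function, as in \cite{Maenhout,YZZ}. Given an instance of size $K$, put $M=(K+1)\max\{K,\theta\}$ and $\sigma=K^{-C_2}$, where $C_2$ is a large integer depending only on $\theta$. Let $dX=(\bu+\bv)\,ds+\sigma\,dB$ with $|\bu|,|\bv|\le\sigma M$, and consider
\begin{equation}\label{coupled}
 \widetilde W(t,x)=\sup_\bu\inf_\bv\,\E\Big[1+\int_t^1\Big(\sigma^2f\Big(s,\frac{X_s}\sigma\Big)-\frac c2\bu_s^2+\frac{\bv_s^2}{2\theta}\,\widetilde W(s,X_s)\Big)ds\Big].
\end{equation}

\begin{theorem}
Let $\theta>\pi^2/4$ be rational. Problem \eqref{coupled} has a unique bounded continuous value function. It is PSPACE-complete to distinguish $\widetilde W(0,0)\ge1+\sigma^2/2$ from $\widetilde W(0,0)\le1-\sigma^2/2$.
\end{theorem}

\begin{proof}
First project $\widetilde W$ onto $[0,2]$ inside the integral. After the controls are rescaled, Assumption B holds with a parameter polynomial in $K$, so Theorem \ref{upper} applies. The running payoff is bounded by $\sigma^2K^C$, with $C$ independent of $C_2$. Thus $|\widetilde W-1|\le\sigma^2K^C\le1$, and the projection has no effect. Uniqueness without the projection follows from Gronwall's inequality.

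Replacing $\widetilde W$ by $1$ in the penalty changes every payoff by at most $\sigma^4K^C$. By scaling and Lemma \ref{trunc}, the resulting problem has the value $1+\sigma^2W(0,0)$. Hence $|\widetilde W(0,0)-1-\sigma^2W(0,0)|\le\sigma^2/2$ for large $C_2$. Hardness follows from Theorem \ref{above}.
\end{proof}

\appendix

\section{Estimates for the audits}

In this section we prove Lemma \ref{audit}. Put $\Theta=160N^2$. Let $\mu$ be the least positive integer with $\mu^2\Delta\ge\Theta$, and put $\tau=1/(3\mu^2)$. Then $\tau\le\Delta/8$.

Let $e_k$ equal $1$ before $I_k$ and $0$ after $I_k$, and be linear on $I_k$. Let $h_k$ be the symmetric tent of height $1$ on $I_k$. The derivatives of both functions vanish outside $I_k$. Hence the function $\gamma=-\sum_k(x_k\dot h_k+y_k\dot e_k)$ produces
\[
 Q_t=\sum_ks_k\big(x_kh_k(t)+y_ke_k(t)\big).
\]
We use one audit for each equation and one for each coin.

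\medskip\noindent\emph{The audit of an equation $a\cdot s=0$.}
Put $\nu=12\Theta/\tau$, $x_k=\nu a_k$, $y_k=a_k/6$ and $b=\frac13\nu^2\tau\sum_ka_k^2$. Write $Q=\nu U+V$, where
\[
 U=\sum_ka_ks_kh_k,\qquad V=\frac16\sum_ka_ks_ke_k .
\]
The process $U$ is adapted, $\nu^2\int U^2dt=b$, and $|V|\le1$. Also,
\[
 \int_0^1h_ke_l\,dt=\begin{cases}\tau/2,&l>k,\\ \tau/4,&l=k,\\ 0,&l<k,\end{cases}
 \qquad\text{so that}\qquad\int_0^1UV\,dt=\frac\tau{24}(a\cdot s)^2 .
\]
Since $\eta_t=\nu U_t+\E[V_t\mid\F_t]$, we obtain
\begin{equation}\label{eqtest}
 \mathcal E(s)=\Theta\,\E(a\cdot s)^2+\E\int_0^1\E[V_t\mid\F_t]^2\,dt .
\end{equation}
Therefore $\mathcal E(s)\ge\Theta\,\PP(a\cdot s\ne0)$ for every play, and $\mathcal E(s)\le1$ if $a\cdot s=0$ almost surely.

\medskip\noindent\emph{The audit of a coin $k$.}
Take $Q=\mu s_ke_k$ and $b=0$. Integrating over $[t_{k-1},t_k]$ only and using Jensen's inequality, we get
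\[
 \mathcal E(s)\ge\Theta\Big(\E\big|\E[s_k\mid\F_{t_{k-1}}]\big|\Big)^2 .
\]
If $s_k=\sgn(B_{t_k-\tau}-B_{t_k-2\tau})$, then $\eta$ vanishes outside $[t_k-2\tau,t_k+\tau]$. In that case $\mathcal E(s)\le3\tau\mu^2=1$.

\medskip
This proves part (2). If $\mathrm{def}(s)\ge1/2$, then one of the at most $2N$ numbers $\PP(a\cdot s\ne0)$ and $\E|\E[s_k\mid\F_{t_{k-1}}]|$ is at least $1/(4N)$. The corresponding audit has $\mathcal E(s)\ge\Theta/(16N^2)=10$, which proves part (1).

Finally, let $\Gamma\le N^C$ be a positive integer bounding all the $|\gamma_j|$. Since $\mathcal E_j\ge0$ and $|\eta^j|\le\Gamma$, we have $b_j\le\Gamma^2$. \hfill$\Box$

\section{Proof of Theorem \ref{upper}}

In this section $C$ is absolute, and the letter $k$ is used as a time index.

\medskip\noindent\textbf{Step 1. Existence and regularity.}
For a bounded continuous $V$, let $\mathcal TV$ be the right side of \eqref{general} with $V$ in place of $W$. Then
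\[
 \|(\mathcal TV-\mathcal TV')(t,\cdot)\|_\infty\le2\int_t^1\|(V-V')(r,\cdot)\|_\infty\,dr .
\]
As in \cite{YZZ}, this gives uniqueness and the uniform convergence of the iterates started from $0$. The usual stability estimate for the state gives
\[
 \operatorname{Lip}\mathcal TV(t,\cdot)\le CK+C\int_t^1\operatorname{Lip}V(r,\cdot)\,dr ,
\]
so all the iterates are $CK$-Lipschitz in $x$. A time shift of the Brownian increments identifies the controls on $[t+\delta,1]$ with the restrictions to $[t,1-\delta]$ of the controls on $[t,1]$. For an iterate $V$, the corresponding payoffs differ by at most
\[
 K^C\sqrt\delta+2\int_t^{1-\delta}\|V(r+\delta,\cdot)-V(r,\cdot)\|_\infty\,dr .
\]
Induction over the iterates shows that their limit $W$ satisfies
\begin{equation}\label{reg}
 |W(t,x)-W(t',x')|\le K^C\big(|x-x'|+|t-t'|^{1/2}\big).
\end{equation}

\medskip\noindent\textbf{Step 2. A finite game.}
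Let $h=1/M$ and $r_k=kh$. Choose a grid in the control cube that contains $0$ and comes within $h$ of every point. Quantize each coordinate of $B_{r_{k+1}}-B_{r_k}$ into equiprobable cells with rational representatives, so that the result $\xi_k$ has mean square error at most $h^4$. In both cases $(K/h)^C$ values per coordinate suffice.

Fix a starting point $(r_i,x)$. For grid-valued sequences $\hat u,\hat v$, put $\hat X_i=x$ and
\begin{align*}
 \hat X_{k+1}&=\hat X_k+h\alpha_1(r_k,\hat X_k,\hat u_k)+h\alpha_2(r_k,\hat X_k,\hat v_k)+\beta(r_k,\hat X_k)\xi_k,\\
 \hat Y&=\Psi(\hat X_M)+h\sum_{k=i}^{M-1}\mathsf f\big(r_k,\hat X_k,W(r_{k+1},\hat X_k),\hat u_k,\hat v_k\big).
\end{align*}
A \emph{history} is a sequence $(\hat u_i,\xi_i,\dots,\hat u_{M-1},\xi_{M-1})$ with $\hat u_i=0$. A \emph{plan} is a law on histories under which each $\xi_k$ has its prescribed distribution and is independent of the preceding terms. A \emph{reply} specifies each $\hat v_k$ as a function of the history up to $\hat u_k$. The plans form a polytope, and there are finitely many replies. Put
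\[
 \hat W=\max_{\text{plans}}\ \min_{\text{replies}}\ \E\hat Y .
\]
We claim that
\begin{equation}\label{disc}
 |\hat W-W(r_i,x)|\le K^C\sqrt h .
\end{equation}

Let the times $\varrho_k$ be uniform on $[r_k,r_{k+1}]$, independent of each other and of $B$. Put $\mathcal G_s=\F^{r_i}_s\vee\sigma(\varrho)$. We say that a $\{\mathcal G_s\}$-progressive control and a sequence are \emph{matched} in either of two cases:
\begin{enumerate}
\item[(a)] the control equals the $k$th term of the sequence on $[r_k,r_{k+1})$;
\item[(b)] the control does not depend on $\varrho$, the first term is $0$, and the $(k+1)$st term is a grid point nearest to the value of the control at time $\varrho_k$.
\end{enumerate}
If $\bu,\hat u$ are matched and $\bv,\hat v$ are matched, then $\max_k\E|X_{r_k}-\hat X_k|^2\le K^Ch$. This is the usual estimate for the Euler scheme, with one extra term in case (b). For $\bu$, that term is the sum over $k$ of
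\[
 \int_{r_k}^{r_{k+1}}\alpha_1(r_k,X_{r_k},\bu_r)\,dr-h\,\alpha_1(r_k,X_{r_k},\bu_{\varrho_k}).
\]
In the two uses below, $X_{r_k}$ depends only on $B$ and on the $\varrho_l$ with $l<k$. The summands are then martingale differences bounded by $2Kh$, so their sum has $L^2$ norm at most $2K\sqrt h$. Shifting the index by one and rounding to the grid cost a further $K^C\sqrt h$. The same argument for $f_1$ and $f_2$, together with \eqref{reg}, shows that the two expected payoffs differ by at most $K^C\sqrt h$.

Given $\bu$, define $\hat u$ by (b). The law of the resulting history is a plan, so some reply gives $\E\hat Y\le\hat W$. Define $\bv$ from that reply by (a). For each fixed value of $\varrho$ it is an admissible control. Averaging over $\varrho$ gives $W(r_i,x)\le\hat W+K^C\sqrt h$.

Conversely, take an optimal plan. Draw $\hat u_{k+1}$ from its conditional law given the history up to $\xi_k$, using the Brownian bridge over $[r_k,r_{k+1}]$ as the source of randomness. This bridge is independent of the increment and of the past. Define $\bu$ by (a). Given any $\bv$, define $\hat v$ by (b), so that $\hat v_k$ is $\mathcal G_{r_k}$-measurable. The conditional law of $(\xi_k,\hat u_{k+1})$ given $\mathcal G_{r_k}$ depends only on the history up to $\hat u_k$. By backward induction, $\hat v$ does no better than the best reply, that is, $\E\hat Y\ge\hat W$. This proves \eqref{disc}.

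\medskip\noindent\textbf{Step 3. Polynomially many replies suffice.}
We use the sampling argument of Alth\"ofer \cite{Alt} and of Lipton and Young \cite{LY}, with a union bound over histories. For $N$ replies let $\bar Y$ be the average of their payoffs, and put
\[
 \hat W_N=\min_{N\text{ replies}}\ \max_{\text{plans}}\ \E\bar Y .
\]
Clearly $\hat W_N\ge\hat W$. By the minimax theorem, some random reply holds every plan to at most $\hat W$. Draw $N$ independent copies of it. There are at most $\exp((K/h)^C)$ histories, and $|\hat Y|\le3K$. By Hoeffding's inequality, for some draw the average $\bar Y$ exceeds its mean over the draws by at most $(K/h)^CN^{-1/2}$ on every history. Hence
\[
 0\le\hat W_N-\hat W\le(K/h)^CN^{-1/2}.
\]
Choosing first $M$ and then $N$, both at most $K^C$, we get $|\hat W_N-W(r_i,x)|\le1/(20K)$ for all $(i,x)$.

\medskip\noindent\textbf{Step 4. The algorithm.}
The number $\hat W_N$ is the value of a finite game of perfect information. In each round the maximizer picks $\hat u_k$, the minimizer picks $N$ grid points, and chance picks $\xi_k$. So $\hat W_N$ is a nested expression of maxima, minima and averages of depth at most $3M$. Each move has $K^C$ bits. Depth-first evaluation to accuracy $1/(20K)$ uses $K^C$ bits of memory, apart from the values of $W$ that occur in $\hat Y$.

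These values are taken at the later times $r_{i+1},\dots,r_M$. We compute them by recursive calls at rounded arguments, using \eqref{reg} and $W(1,\cdot)=\Psi$. The recursion has depth at most $M$, so the total memory is $K^C$. The largest error $E_i$ at time $r_i$ satisfies
\[
 E_i\le\frac1{10K}+2h\sum_{k>i}E_k .
\]
Therefore $E_0\le e^2/(10K)<1/K$. \hfill$\Box$

\end{document}
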